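\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}

\title{\LARGE \bf Integrator Forwarding Design for Cascades\\ with Exponentially Unstable Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrator forwarding globally stabilizes a linear block driven by a nonlinear system, provided the block has no eigenvalue with positive real part. We remove this restriction for smooth cascades with a controllable linearization and a smoothly, globally stabilizable driving system. For any spectrum and any growth of the coupling, such a cascade is globally stabilizable by smooth dynamic state feedback if and only if it is asymptotically null-controllable. This reduces to a mode-by-mode test of Hautus type when the minimal polynomial of the block has at most one positive root, counted with multiplicity, and the test can fail for every other block. We deduce that every polynomial feedforward system with a controllable linearization and no eigenvalue on the positive real axis is globally stabilizable by such feedback, however unstable its oscillatory modes are. Finally, for a controllable linear system interconnected with higher-order polynomial nonlinearities, backstepping and the extended forwarding step cover exactly those structures that are stabilizable for every choice of the nonlinearities.
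\end{abstract}

\section{Introduction}

Integrator forwarding is the standard tool for globally stabilizing a cascade
\begin{equation}\label{eq:cascade}
\dot z=f(z,u)\,,\qquad \dot\xi=S\xi+\psi(z,u)\,,
\end{equation}
once a stabilizer for the $z$-subsystem is at hand. It was developed by Teel~\cite{teel}, Mazenc and Praly~\cite{mazenc}, and Jankovi\'c, Sepulchre, and Kokotovi\'c~\cite{jsk,sjk}. Sepulchre et al.~\cite{book} also combined it with backstepping for the interlaced perturbations of a chain of integrators.

Krsti\'c, Todorovski, Kim, and Astolfi~\cite{source} have recently applied forwarding to the unicycle and the Dubins vehicle in polar coordinates. They obtain nearly the same deadbeat laws as with backstepping~\cite{dubins}, and they find that the two methods have complementary limitations. This raises the question of how far the two steps can reach. Here there is a basic asymmetry. A state added by backstepping may have arbitrary dynamics, whereas a state added by forwarding must not be exponentially unstable. Forwarding waits for $z$ to settle and then corrects $\xi$ with small inputs, and an unstable $\xi$ outruns these corrections.

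Some restriction is unavoidable. For $a>0$, no input brings
\begin{equation}\label{eq:intro}
\dot z=u\,,\qquad \dot\xi=a\xi+z+z^2
\end{equation}
back from $\xi>1/(4a)$. Braslavsky and Middleton~\cite{bm} and Sepulchre, Arcak, and Teel~\cite{sat} study related obstructions, caused by unstable zeros in partially linear cascades. On the positive side, Grognard, Sepulchre, and Bastin~\cite{grognard} stabilize a particular class of exponentially unstable feedforward systems by keeping the state derivatives small. When $z$ is absent, open-loop controllability is a convex problem, treated by Brammer~\cite{brammer} and by Schmitendorf and Barmish~\cite{sb}. Convexity is lost when $z$ has dynamics. For general systems, Clarke et al.~\cite{clss} pass from asymptotic controllability to feedback, but their feedback is discontinuous.

In this paper we extend forwarding to an arbitrary matrix $S$. We assume that \eqref{eq:cascade} is smooth, that its linearization is controllable, and that the $z$-subsystem is smoothly and globally stabilizable. Theorem~\ref{thm:main} shows that a smooth dynamic global stabilizer exists whenever every state can be steered to the origin in open loop. Theorem~\ref{thm:hautus} determines the matrices $S$ for which this can be tested one mode at a time.

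Theorem~\ref{thm:poly} shows that, in polynomial feedforward systems with a controllable linearization, the non-real modes always pass the test. For these systems, the region forbidden to forwarding shrinks from the right half-plane to the positive real axis. For instance, \eqref{eq:intro} becomes globally stabilizable, for every $a$, when $\xi$ is complex and $a$ is replaced by $a+{\rm i}$. Theorem~\ref{thm:structure} shows that, for polynomial nonlinearities, this step and backstepping leave no further interconnection structure to be covered.

The design exploits the instability itself. Measured against the growing state $\xi$, a maneuver executed late has an exponentially small effect. Any maneuver can therefore be switched on almost unnoticed in the far future and then moved forward in time.

\section{Cascades and Their Excursions}\label{sec:prelim}

In \eqref{eq:cascade}, the input $u\in\R^m$ is unconstrained, and $f$ and $\psi$ are smooth ($C^\infty$) and vanish at the origin. We write $x=(z,\xi)\in\R^n$ and call the $z$-subsystem the \emph{driver}. Its dimension may be zero. \emph{Throughout, the linearization of \eqref{eq:cascade} at the origin is assumed to be controllable.} The same is then true of the driver.

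\subsection{Stabilizability and excursions}

\begin{definition}\label{def:stab}
A system with state $x$ and input $u$ is \emph{smoothly stabilizable} if there is a smooth finite-dimensional controller $u=k(x,\kappa)$, $\dot\kappa=g(x,\kappa)$, with $k$ and $g$ vanishing at the origin, for which the origin of the closed loop is globally asymptotically stable (GAS) and has a Hurwitz linearization. A state is \emph{null-controllable} if some locally bounded measurable input produces from it a solution on $[0,\infty)$ that tends to zero.
\end{definition}

Split $\xi=(\xi_-,\xi_+)$ and $\psi=(\psi_-,\psi_+)$ so that $S={\rm diag}(S_-,S_+)$, where $S_+\in\R^{d\times d}$ carries the eigenvalues with positive real part. We use coordinates in which $S_++S_+^\top>0$, so that $|\e^{-S_+t}a|$ decreases to zero for every $a$.

\begin{definition}
An \emph{excursion} is a smooth solution $w=(z,u)$ of the driver whose support is a compact subset of $(0,\infty)$. Its \emph{value} is
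\begin{equation}\label{eq:value}
\fbox{$\displaystyle c(w)=\int_0^\infty \e^{-S_+t}\psi_+(w(t))\,\dd t$}\,.
\end{equation}
The set of all values is denoted by $\mathcal R\subset\R^d$.
\end{definition}

An excursion supported in $(0,T)$ takes $\xi_+(0)$ to $\e^{S_+T}(\xi_+(0)+c(w))$. Excursions obey two rules.
\begin{itemize}
\item \emph{Addition.} The sum of excursions supported in disjoint intervals is an excursion, and the values add.
\item \emph{Delay.} A delay by $\tau\ge0$ multiplies the value by $\e^{-S_+\tau}$. Hence the excursions supported in $(T,\infty)$ have the set of values $\mathcal R_T=\e^{-S_+T}\mathcal R$, which decreases with $T$.
\end{itemize}

\subsection{Normalization, local steering and classical forwarding}

Suppose that the driver is smoothly stabilizable. Append the states of its controller to $z$ as integrators with new inputs, and subtract the stabilizing feedback from the inputs. This preserves $\mathcal R$ and the controllability of the linearization, and a stabilizer of the new cascade is one for the old cascade. Now $\dot z=f(z,0)$ is GAS with a Hurwitz linearization. We call such a cascade \emph{normalized}.

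A normalized driver has a smooth, proper, positive definite function $V_0$ such that $W=-\nabla V_0\cdot f(z,0)$ is positive definite, and both $V_0$ and $W$ have positive definite Hessians at zero. To obtain it, add a large multiple of a converse Lyapunov function~\cite{kurzweil} to a cut-off quadratic one.

\begin{lemma}\label{lem:local}
(a) For small $x_0,x_1$ there is an input $\ell(t;x_0,x_1)$ that takes \eqref{eq:cascade} from $x_0$ to $x_1$ in unit time. It is smooth in all arguments, is supported in a fixed compact subset of $(0,1)$, and satisfies $\ell(\cdot\,;0,0)=0$. The driver has a similar input $\ell(t;z_0,z_1)$.

(b) Let $(z,u)$ be a solution of the driver with $u$ locally bounded and $z(t)\to0$. For large $T$, some input in $C_c^\infty(0,T+1)$ takes $z(0)$ to zero at time $T+1$, and along it the integral \eqref{eq:value} equals $\int_0^T\e^{-S_+t}\psi_+(z,u)\,\dd t+o(1)$ as $T\to\infty$.
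\end{lemma}

\begin{proof}
For (a), choose $n$ inputs in $C_c^\infty(0,1)$ whose endpoints under the linearization form a basis, and apply the implicit function theorem on their span. For (b), approximate $u$ on $[0,T]$, boundedly and almost everywhere, by inputs in $C_c^\infty(0,T)$. The solutions and the integrals converge. Then append $\ell(t-T;z(T),0)$, whose contribution tends to zero.
\end{proof}

The next lemma is classical forwarding~\cite{mazenc,sjk}. We include a proof in the form that we need.

\begin{lemma}\label{lem:classical}
If the driver is smoothly stabilizable and $d=0$, then \eqref{eq:cascade} is smoothly stabilizable.
\end{lemma}

\begin{proof}
Put $S$ in real Schur form and add its diagonal blocks to the driver one at a time, starting from the last. It thus suffices to treat a normalized cascade with $S$ Hurwitz or skew-symmetric. In the first case, take $u=0$. In the second, let $\phi_t$ be the flow of $f(z,0)$ and consider the forwarding transformation
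\begin{equation}
\zeta=\xi+\int_0^\infty \e^{-St}\psi(\phi_t(z),0)\,\dd t\,.
\end{equation}
It is smooth, since $\phi_t$ and its derivatives decay exponentially on compact sets, and $\dot\zeta=S\zeta$ when $u=0$. Hence $V=V_0(z)+|\zeta|^2/2$ satisfies $\dot V=-W(z)+b(x,u)u$ with $b$ smooth.

Take $u=-\varepsilon(x)b(x,0)^\top$, with $\varepsilon>0$ smooth and so small that $\dot V\le-W-\varepsilon|b(x,0)|^2/2$. On a solution with $\dot V\equiv0$ we have $z=0$, $u=0$ and $\zeta^\top\Gamma=0$, where $\Gamma=\partial\dot\zeta/\partial u$ at the origin. The pair $(S,\Gamma)$ is controllable, so $\zeta=0$, and LaSalle's theorem gives GAS. The same argument with the quadratic part of $V$ shows that the linearization is Hurwitz.
\end{proof}

\section{Forwarding Through Unstable Modes}\label{sec:main}

In Lemmas~\ref{lem:switch}--\ref{lem:feedback}, the cascade is normalized and $S=S_+$. We fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$.

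\subsection{Deadbeat steering by excursions}

\begin{lemma}\label{lem:switch}
Let $w$ be an excursion supported in $(T,\infty)$, and let $\delta>0$. There are excursions $w_s$, $s\in\R$, smooth in $(s,t)$ and supported in one compact subinterval of $(T,\infty)$, such that $w_s=0$ for $s\le0$, $w_s=w$ for $s\ge1$, and
\begin{equation}
|c(w_s)|\le\max\{|c(w)|,\delta\}\quad\text{for all } s\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $w=(z,u)$ be supported in $[t_0,t_1]$. For $\sigma\in[t_0-1,t_1]$, apply the input $u(t)\chi((t-\sigma)/\varepsilon)$ to the driver at rest. The solution $z_\sigma$ agrees with $z$ until time $\sigma$. For a small $\varepsilon\in(0,1)$, independent of $\sigma$, it therefore exists until time $\sigma+\varepsilon$, after which the input is zero. By GAS and compactness, all $z_\sigma$ are small at a common time $T'>t_1+1$. Append $\ell(t-T';z_\sigma(T'),0)$. This gives a smooth path of excursions from $0$ to $w$, with bounded values.

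Delay the whole path by a time $\tau$ so large that all its values have norm at most $\delta$. It now ends at $w(\cdot-\tau)$. Continue it by $w(\cdot-\tau')$, with $\tau'$ decreasing from $\tau$ to $0$. The values $\e^{-S\tau'}c(w)$ on this part have norm at most $|c(w)|$. Finally, reparametrize the path so that it is stationary near its ends and near the junction.
\end{proof}

\begin{lemma}\label{lem:deadbeat}
If $\mathcal R$ is dense, there are smooth functions $U(t,x)$ and $T(x)>0$ such that the input $U(\cdot,x)$ takes $x$ to the origin by time $T(x)$, for every $x\in\R^n$. Moreover, $U=0$ for $t\le1$, for $t\ge T(x)$, and for $x=0$.
\end{lemma}

\begin{proof}
We first construct excursions $w^a$, smooth in $(a,t)$ and with locally uniformly bounded supports, such that
\begin{equation}\label{eq:section}
c(w^a)=a\quad\text{for all } a\in\R^d\,,\qquad w^0=0\,.
\end{equation}
Fix $\delta>0$. Enumerate by $\nu=1,2,\dots$ the triples $(i,\sigma,j)$ with $1\le i\le d$, $\sigma=\pm1$, and $j\ge1$. Every $\mathcal R_T$ is dense. By Lemma~\ref{lem:switch}, we can therefore choose successively families $w_{\nu,s}$, supported in disjoint compact intervals of $(1,\infty)$, such that
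\begin{equation}
|c(w_{\nu,1})-\sigma\delta e_i|\le2^{-\nu}\delta\,,\qquad |c(w_{\nu,s})|\le2\delta\,,
\end{equation}
where $e_i$ is the $i$th unit vector. Set
\begin{equation}
\tilde w^a=\sum_\nu w_{\nu,s_\nu(a)}\,,\qquad s_\nu(a)=\frac{\sigma a_i}{\delta}-j+1\,.
\end{equation}
This sum is locally finite in $a$, and $\tilde w^0=0$. For each $i$, the terms with $\sigma={\rm sign}\,a_i$ and $j\le|a_i|/\delta$ are fully switched on, at most one more is partly on, and the others vanish. By the addition rule, the error $r(a)=a-c(\tilde w^a)$ satisfies $|r(a)|\le(3d+1)\delta$ for all $a$.

We cancel this error in advance. For small $\delta$, the input $\ell(t;0,(0,\e^Sr(a)))$ of the cascade is defined for all $a$. It generates an excursion in $(0,1)$ with value $r(a)$. Adding it to $\tilde w^a$ gives \eqref{eq:section}.

Now let $x=(z,\xi)$. Apply $u=0$ for a smooth time $T_1(z)\ge1$, long enough for the driver to reach the domain of $\ell$, and then bring the driver to zero with $\ell$. The resulting state is $(0,\xi_1(x))$, with $\xi_1$ smooth and $\xi_1(0)=0$. The excursion $w^a$ with $a=-\xi_1(x)$ takes this state to the origin. The total duration is locally bounded in $x$, so it has a smooth upper bound $T(x)$.
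\end{proof}

\subsection{From steering to feedback}

Passing from a family of open-loop inputs to a feedback is in the spirit of Coron~\cite{coron}. Our controller alternately records the state and plays the corresponding input. It must do so smoothly, and from any initial value of its own state.

\begin{lemma}\label{lem:feedback}
If $\mathcal R$ is dense, the cascade is smoothly stabilizable by a controller with state $(\eta,\theta)\in\R^n\times\R$.
\end{lemma}

\begin{proof}
\emph{Local feedback.} Let $k(x)$ be smooth, compactly supported, and equal near zero to a linear feedback that stabilizes the linearization. Put $u=k(x)+v$, and let $P$ be a local quadratic Lyapunov function for $v=0$.

When $v=0$, the function $V_0(z)$ can increase only on the support of $k$. Thus $z$ is bounded, and $\xi$ obeys a linear equation with bounded forcing. The flow $\Psi_t$ for $v=0$ is therefore defined for all $t\ge0$. The same argument applies to $u=\chi(t)k(x)$.

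\emph{The plan.} From an initial state $\eta$, apply $u=\chi(t)k(x)$ for unit time, and then the input of Lemma~\ref{lem:deadbeat}. Expressed in terms of $v$, this is a smooth open-loop input $v_0(t,\eta)$ that takes $\eta$ to zero. It vanishes for $t\le1/3$, for $\eta=0$, and beyond a smooth time that we again call $T(\eta)$.

Let $v_1=b(\eta)v_0$, where $b$ is a smooth cutoff with values in $[0,1]$, equal to $0$ for $|\eta|\le r$ and to $1$ for $|\eta|\ge2r$. For small $r$, the solutions from $|\eta|\le2r$ under $v_1$ remain in a compact set on which the local feedback is effective. Choose a sublevel set $\mathcal N$ of $P$ inside $\{|x|\le r/4\}$, on which $P$ decays exponentially for $v=0$. After adding a constant to $T$, the input $v_1(\cdot,\eta)$ takes every $\eta$ into the interior of $\mathcal N$ by time $T(\eta)$.

Let $R(\eta)$ be a smooth upper bound for $V_0(z)$ along this solution on $[0,T(\eta)+1]$, and define
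\begin{equation}\label{eq:plan}
v_2(t,z,\eta)=\chi\big(V_0(z)-R(\eta)\big)\,v_1(t,\eta)\,.
\end{equation}
For fixed $\eta$, the input $v_2$ is bounded and vanishes for large $z$. Hence the solutions under $v_2$ exist for all $t\ge0$, from every initial state $y$. The pairs $(y,\eta)$ for which the solution lies in the interior of $\mathcal N$ at time $T(\eta)+1$ form an open set containing the diagonal. This set contains $\{|\eta-y|\le\varepsilon(y)\}$ for some smooth function $\varepsilon$ with values in $(0,r/4]$.

\emph{The controller.} Take $\alpha\in C_c^\infty(0,1)$ with $\alpha\ge0$ and $\int\alpha=1$. In the \emph{recording phase} $\theta\in[0,1]$, let $y=\Psi_{1-\theta}(x)$ and
\begin{equation}
v=0\,,\quad \omega=1\,,\quad g=\alpha(\theta)\frac{|\eta-y|^2}{\varepsilon(y)^2}(\eta-y)\,.
\end{equation}
In the \emph{playing phase} $\theta\in[1,2]$, let $\tau=\theta-1+T(\eta)\int_0^{\theta-1}\alpha$ and
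\begin{equation}
v=v_2(\tau,z,\eta)\,,\quad \omega=(\partial\tau/\partial\theta)^{-1}\,,\quad g=0\,.
\end{equation}
Near $\theta=0,1,2$ we have $(v,\omega,g)=(0,1,0)$, so these functions extend smoothly with period $2$ in $\theta$. Let
\begin{equation*}
\Omega=\mathcal N\times\{|\eta|\le r\}\,,\qquad \Omega_1=\tfrac12\mathcal N\times\{|\eta|\le r/2\}\,.
\end{equation*}
Take smooth cutoffs $\beta_1(x,\eta)$ and $\beta_2(x,\eta)$ with values in $[0,1]$. The first is supported in $\Omega$ and equals $1$ on $\Omega_1$. The second is supported in $\Omega_1$ and equals $1$ near zero. The controller is
\begin{equation}\label{eq:controller}
\fbox{$\begin{aligned}
u&=k(x)+v\,,\qquad \dot\eta=-g-\beta_1\eta\,,\\
\dot\theta&=(1-\beta_2)\,\omega-\beta_2\theta\,.
\end{aligned}$}
\end{equation}
Near the origin it reads $u=k(x)$, $\dot\eta=-\eta$, $\dot\theta=-\theta$. The linearization is thus Hurwitz, and it remains to prove global attractivity.

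\emph{Every solution enters $\Omega$.} Otherwise $\beta_1=\beta_2=0$ along it. In a recording phase, $y$ is then constant, and $e=\eta-y$ is either zero or satisfies
\begin{equation}\label{eq:record}
\frac{\dd}{\dd t}|e|^{-2}=\frac{2\alpha(\theta)}{\varepsilon(y)^2}\,.
\end{equation}
In a playing phase, $\eta$ is constant and $\dot\tau=1$. Each phase has finite duration, and the solution exists throughout it.

At the end of the first complete recording phase, $x=y$, and $|\eta-y|<\varepsilon(y)$ by \eqref{eq:record}. The following playing phase brings $x$ into $\mathcal N$. After the next recording phase, $x\in\mathcal N$ and $|\eta|\le r/2$, which is a contradiction.

\emph{Every solution in $\Omega$ converges.} In $\Omega$ we have $v=0$ and $|y|\le r/4$, so $\eta^\top\dot\eta\le0$ whenever $|\eta|\ge r/4$. Thus $\Omega$ and $\Omega_1$ are forward invariant, whatever $\theta$ does, and $x\to0$. The solution is complete, since $|\dot\theta|\le1+|\theta|$.

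Suppose that it never enters $\Omega_1$. Then $\beta_2=0$, the phases keep alternating, and eventually $|\eta|>r/2$. In a later recording phase, $|e|>r/4\ge|y|$, which gives $e^\top\eta\ge0$. Hence \eqref{eq:record} holds with ``$\ge$'' and forces $|e|<r/4$, a contradiction.

In $\Omega_1$ we have $\dot\eta=-\eta-\mu(t)(\eta-y)$, with $\mu\ge0$ bounded and $y\to0$. Therefore $\eta\to0$. Eventually $\beta_2=1$, and then $\theta\to0$.
\end{proof}

\subsection{The forwarding theorem}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:cascade} with an arbitrary matrix $S$, a controllable linearization, and a smoothly stabilizable driver. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The cascade is smoothly stabilizable in the sense of Definition~\ref{def:stab}.
\item[(ii)] Every state with $z=0$ is null-controllable.
\item[(iii)] The set $\mathcal R$ is dense in $\R^d$.
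\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Along a solution from $(0,\xi)$ that tends to zero,
\begin{equation*}
\int_0^T\e^{-S_+t}\psi_+\,\dd t=\e^{-S_+T}\xi_+(T)-\xi_+(0)\to-\xi_+(0)\,.
\end{equation*}
By Lemma~\ref{lem:local}(b), $-\xi_+(0)$ lies in the closure of $\mathcal R$, so (ii) implies (iii). If (iii) holds, normalization and Lemma~\ref{lem:feedback} stabilize the $(z,\xi_+)$-subsystem. Lemma~\ref{lem:classical}, with this subsystem as the driver, then adds $\xi_-$.
\end{proof}

The conclusion of Theorem~\ref{thm:main} matches its assumption on the driver, so the step can be repeated. Consider the feedforward system
\begin{equation}\label{eq:ff}
\dot x_j=S_jx_j+\psi_j(x_{j+1},\dots,x_r,u)\,,\quad j=1,\dots,r\,,
\end{equation}
with vector states $x_j$ and smooth $\psi_j$ vanishing at the origin.

\begin{corollary}
Let \eqref{eq:ff} have a controllable linearization, with arbitrary matrices $S_j$. It is smoothly stabilizable if and only if all its states are null-controllable.
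\end{corollary}

This follows by induction from $j=r$ down to $j=1$, since each subsystem $(x_j,\dots,x_r)$ inherits both controllability properties.

\subsection{On the assumptions of Theorem~\ref{thm:main}}

The assumption on the driver is necessary for (i), because $\xi$ can be regarded as a part of the driver's controller.

Controllability of the linearization cannot be weakened to stabilizability. The cascade $\dot z=-z$, $\dot\xi=2\xi+u/(1+z^2u^2)$ satisfies (ii) and (iii). From $z(0)=1$, however, its coupling is bounded by $\e^t/2$, and every solution with $\xi(0)>1/2$ diverges.

Dynamic feedback is needed, for a reason that goes back to Sontag and Sussmann~\cite{ss}. The system $\dot\xi=\xi+u\cos u$ satisfies (ii). A continuous static stabilizer would need $k(\xi)\cos k(\xi)<-\xi$ for all $\xi>0$. It would then be unbounded and would cross a zero of the cosine, which is impossible.

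Finally, Theorem~\ref{thm:main} is an existence result for a known model. The controller \eqref{eq:controller} is not in closed form, and we give no bounds on its transients.

\section{A Global Hautus Test}

Condition (iii) involves all unstable modes at once, and an excursion that corrects one mode may disturb another by much more. Nevertheless, the modes can often be examined separately.

\begin{definition}
The cascade passes the \emph{Hautus test} if, for every left eigenvector $pS=\lambda p$ with ${\rm Re}\,\lambda>0$, the integral $\int_0^\infty\e^{-\lambda t}p\,\psi(w(t))\,\dd t$, taken over all excursions $w$, is
\begin{itemize}
\item unbounded in modulus, if $\lambda$ is not real;
\item unbounded above, if $\lambda$ and $p$ are real.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:hautus}
Under the assumptions of Theorem~\ref{thm:main}, suppose that the minimal polynomial of $S$ has at most one positive root, counted with multiplicity. Then \eqref{eq:cascade} is smoothly stabilizable if and only if it passes the Hautus test.

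For every other $S$, there is a polynomial system $\dot\xi=S\xi+\psi(u)$ with a controllable linearization that passes the test and is not smoothly stabilizable.
\end{theorem}

Real eigenvalues play a similar role in~\cite{brammer}. The proof enlarges the set of available motions, as Jurdjevic and Kupka do~\cite{jk}, and uses the tangent cone of a semigroup~\cite{hhl}.

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}(iii). For sufficiency we may take $S=S_+$. Consider the values that remain available arbitrarily late,
\begin{equation}
K=\bigcap_{T\ge0}\overline{\mathcal R_T}\,.
\end{equation}
This set is closed and contains zero. By the delay rule, $\e^{St}K=K$ for all real $t$. It is also closed under addition: approximate the first summand by an excursion, and the second by an excursion that starts after the first has ended. We show that $K=\R^d$, which gives (iii).

\emph{Removing subspaces.} Let $\mathcal V$ be the largest linear subspace contained in $K$. It is $S$-invariant. Suppose that $\mathcal V\ne\R^d$, let $\pi$ be the projection onto $\R^d/\mathcal V$, and let $K'=\bigcap_T\overline{\pi\mathcal R_T}$.

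If $\pi a\in K'$, there are arbitrarily late excursions $w$ for which $a-c(w)$ is arbitrarily close to $\mathcal V$. A still later excursion approximates that element of $\mathcal V$, so $a\in K$. Hence $K'$ contains no line through zero. The quotient inherits the two rules, the Hautus test, and the condition on $S$. We may thus assume that $d\ge1$ and that $K$ contains no line through zero.

\emph{Rays.} Let $L\subset K$ be closed, closed under addition, and invariant under all $\e^{St}$, and let $0\ne a\in L$. Take $t_k\to\infty$ such that $a_k=\e^{-St_k}a$ satisfies $a_k/|a_k|\to v$. Since $a_k\to0$, we have $\lceil s/|a_k|\rceil a_k\to sv$ for all $s>0$. So $L$ contains a ray.

The union of all rays from zero in $L$ is a closed convex invariant cone that contains no line. By the Perron--Frobenius theorem, that is, by Brouwer's theorem on a compact base of the cone, it contains a real eigenvector of $S$.

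Let $\mathcal O$ be the real invariant subspace belonging to the non-real eigenvalues. The choices $L=K\cap(-K)$ and $L=K\cap\mathcal O$ now yield
\begin{equation}\label{eq:pointed}
K\cap(-K)=\{0\}\,,\qquad K\cap\mathcal O=\{0\}\,.
\end{equation}

\emph{The contradiction.} By the test, each $\mathcal R_T$ contains a value $c$ with $|c|\ge1$. Given a real left eigenvector $p$, we can also require $pc>0$. A further delay makes $|c|=1$ and keeps this sign. By compactness, $K_1=K\cap\{|a|=1\}$ is nonempty, and for each such $p$ it has an element with $pa\ge0$.

By \eqref{eq:pointed}, $S$ must then have a real eigenvalue $\lambda$. It is unique and semisimple. Let $\Pi$ be the projection onto its eigenspace along $\mathcal O$. Every nonzero row of the form $p\Pi$ is a left eigenvector, so the compact set $\Pi K_1$ cannot be strictly separated from zero. Thus $\sum_j\mu_j\Pi a_j=0$ for finitely many $a_j\in K_1$ and $\mu_j>0$.

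Put $b_j=\e^{St_j}a_j$, where $\e^{\lambda t_j}=\mu_j$. Then $\sum_jb_j\in K\cap\mathcal O=\{0\}$. Hence both $b_1\ne0$ and $-b_1$ lie in $K$, contrary to \eqref{eq:pointed}.

\emph{Sharpness.} For any other $S$ there is a surjection $\Pi$ onto $\R^2$ with $\Pi S=J\Pi$, where $J$ is one of the following matrices, with positive eigenvalues and $\lambda_1\ne\lambda_2$. We pair each with a coupling $h$:
\begin{align*}
J&=\begin{bmatrix}\lambda&1\\0&\lambda\end{bmatrix}, & h&=\begin{bmatrix}u_1^2\\u_1\end{bmatrix},\\
J&=\begin{bmatrix}\lambda_1&0\\0&\lambda_2\end{bmatrix}, & h&=\begin{bmatrix}u_1+u_2^{2q}\\u_2+u_1^{2q}\end{bmatrix}.
\end{align*}
Let $\psi=\Pi^{\dagger}h+u'$, where $\Pi^\dagger$ is a right inverse of $\Pi$ and the additional input $u'$ ranges over $\ker\Pi$. For every left eigenvector $p$, the function $p\psi$ is linear and nonzero in one of $u'$, $u_1$, $u_2$ when the other inputs vanish. So the linearization is controllable and the test is passed.

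In the first case, the first component of $\e^{-Jt}\Pi\xi$ has the derivative $\e^{-\lambda t}(u_1^2-tu_1)\ge-\e^{-\lambda t}t^2/4$. In the second case we use
\begin{equation}\label{eq:young}
\beta s^{2q}-\mu s\ge-\mu\,(\mu/\beta)^{1/(2q-1)}
\end{equation}
for $s,\mu\ge0$ and $\beta>0$. For large $q$, it gives an integrable lower bound for the derivative of the sum of the two components. In both cases a linear functional of $\e^{-Jt}\Pi\xi$ can decrease only by a fixed amount, so (ii) fails.
\end{proof}

\section{Polynomial Feedforward Systems}

For polynomial couplings, large inputs have large effects. This does not yet verify the Hautus test, since the return of a nonlinear driver to rest might undo the effect. We therefore look for two inputs that bring the driver to the same point with very different effects on $\xi$. They can then share one return trip.

We recall that a path-connected subgroup of a Lie group is a connected Lie subgroup~\cite{yamabe}. Inside a simply connected nilpotent Lie group, such a subgroup is closed and simply connected~\cite{cg}. A curve in such a group is \emph{polynomial} if it is polynomial in exponential coordinates. The limit of a polynomial curve used below is familiar from homogeneous dynamics~\cite{shah}.

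\begin{lemma}\label{lem:nil}
Let $N$ be a connected, simply connected nilpotent Lie group. Suppose that each of the sets $Y_1,Y_2,\ldots\subset N$ generates $N$ and is a union of polynomial curves through the identity. There is $k$, depending only on $\dim N$, such that $Y^{-1}Y$ is dense in $N$ for $Y=Y_k\cdots Y_1$.
\end{lemma}

\begin{proof}
We use induction on $\dim N$, dimension zero being trivial. Let $k_0$ serve for dimension $\dim N-1$, and let $k=k_0+\dim N$. Denote by $D_j$ the closure of $(Y_k\cdots Y_j)^{-1}(Y_k\cdots Y_j)$. Then
\begin{equation}\label{eq:Dj}
D_j\supset Y_j^{-1}D_{j+1}Y_j\supset D_{j+1}\,.
\end{equation}

The set $Y_k$ contains a nonconstant polynomial curve $\gamma$. Its logarithmic derivative $\gamma^{-1}\gamma'$ is a nonzero polynomial, whose direction tends to a unit vector $v$ of the Lie algebra. Parametrized by left-invariant arc length $\sigma$, the curve satisfies $\gamma(\sigma)^{-1}\gamma(\sigma+t)\to\exp(tv)$ as $\sigma\to\infty$. Hence $\exp(\R v)\subset D_k$.

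Suppose that $\exp(\R v)\subset D_{j+1}$ and $v$ is not central. Since $Y_j$ generates $N$, one of its curves $\gamma$ makes the polynomial ${\rm Ad}(\gamma(s)^{-1})v$ nonconstant. By \eqref{eq:Dj}, each value of this polynomial generates a one-parameter subgroup in $D_j$. By rescaling and closure, so does its leading coefficient, which lies deeper than $v$ in the lower central series.

After at most $\dim N-1$ such steps we obtain a nontrivial central one-parameter subgroup $Z\subset D_{k_0+1}$. By \eqref{eq:Dj}, $D_1$ contains $Z\,(Y_{k_0}\cdots Y_1)^{-1}(Y_{k_0}\cdots Y_1)$. This set is dense, by the induction hypothesis for $N/Z$.
\end{proof}

\begin{theorem}\label{thm:poly}
Consider \eqref{eq:ff} with polynomial $\psi_1,\dots,\psi_r$. If its linearization is controllable and no $S_j$ has an eigenvalue in $(0,\infty)$, then it is smoothly stabilizable in the sense of Definition~\ref{def:stab}.
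\end{theorem}

\begin{proof}
By induction on $r$, the driver $z=(x_2,\dots,x_r)$ is smoothly stabilizable. Let $\xi=x_1$ and $S=S_1$. We prove that $\mathcal R-\mathcal R$ is dense. Then $p\mathcal R$ is unbounded for every $p\ne0$. Since all unstable eigenvalues are non-real, Theorem~\ref{thm:hautus} applies.

\emph{The group.} Let $D\ge1$ bound the degrees of the $\psi_j$, and give the coordinates of $x_j$ the weight $(D+1)^{r-j}$. Let $\mathcal U$ be the group of maps
\begin{equation*}
x_j\mapsto x_j+P_j(x_{j+1},\dots,x_r)\,,\quad j=1,\dots,r\,,
\end{equation*}
where each polynomial $P_j$ has weighted degree less than the weight of $x_j$. By substitution, $\mathcal U$ acts faithfully, through unipotent triangular matrices, on the polynomials of weighted degree at most $(D+1)^{r-1}$. It is a connected, simply connected nilpotent Lie group, normalized by $\Delta={\rm diag}(\e^{S_j})$.

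For $u\in C_c^\infty(0,1)$, let $\Phi_u$ be the unit-time transition map of \eqref{eq:ff}. Integrating from $j=r$ to $j=1$ shows that $\Phi_u\in\Delta\,\mathcal U$ and that the coefficients of $\Phi_{su}$ are polynomial in $s$. Hence the sets
\begin{equation}
Y_j=\big\{\Phi_0^{-j}\Phi_u\Phi_0^{j-1}:u\in C_c^\infty(0,1)\big\}\subset\mathcal U
\end{equation}
are unions of polynomial curves through the identity.

The connected Lie subgroups generated by $Y_1,\dots,Y_j$ increase with $j$, so they equal one group $N$ for all $j\ge j_0$. We have $\Phi_0^{-1}N\Phi_0\subset N$, with equality by dimension. Thus any $j_0$ consecutive sets $Y_j$ generate $N$. Apply Lemma~\ref{lem:nil} to their products in consecutive blocks of length $j_0$. The powers of $\Phi_0$ cancel, and we find that the maps $\Phi^{-1}\Phi'$ are dense in $N$. Here $\Phi$ and $\Phi'$ range over the transition maps, on a common interval $[0,T]$, of concatenations of the above inputs.

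\emph{Two inputs that meet.} By Lemma~\ref{lem:local}(a), the orbit of the origin under $N$ contains a neighborhood of the origin. The elements of $N$ commute with translations of $\xi$, so $g(0)=(0,a)$ implies $g^l(0)=(0,la)$. The orbit therefore contains every state $(0,a)$.

Consequently, arbitrarily close to any $(0,a)$ there is a state $(z_1,a_1)$ with $\Phi(z_1,a_1)=\Phi'(0)$ for some $\Phi,\Phi'$. The corresponding solutions $w$ and $w'$ of the driver start from $z_1$ and $0$, end at the same point, and satisfy
\begin{equation}
\int_0^T\e^{-St}\big(\psi(w')-\psi(w)\big)\,\dd t=a_1\,.
\end{equation}

Delay both by one unit, and precede $w$ by $\ell(t;0,z_1)$. Append to both the same return to zero, which exists by Lemma~\ref{lem:local}(b) because the driver is stabilizable. We obtain two excursions whose values differ by $\e^{-S_+}a_++o(1)$ as $(z_1,a_1)\to(0,a)$. Since $a$ is arbitrary, $\mathcal R-\mathcal R$ is dense.
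\end{proof}

System \eqref{eq:intro} shows that no point of $(0,\infty)$ can be admitted in Theorem~\ref{thm:poly}. Nor can ``polynomial'' be replaced by ``analytic'', since a bounded coupling fails the Hautus test for every unstable $S$.

\section{Completeness of Backstepping and Forwarding}

Let $y=(x,u)$, $Ey=x$, and $Fy=Ax+Bu$, with $(A,B)$ controllable. Consider
\begin{equation}\label{eq:lure}
\dot x=Fy+\sum_iG_i\varphi_i(H_iy)\,,
\end{equation}
where the finitely many $\varphi_i$ are polynomial maps without constant or linear terms. The matrices $A,B,G_i,H_i$ form the \emph{structure}. Let $\mathcal K$ be the intersection of the kernels of those $H_i$ for which $G_i\ne0$. We define two reduction steps, which depend on the structure alone.

\emph{Backstepping step.} Suppose that some $y\in\mathcal K$ satisfies
\begin{equation}\label{eq:Bstep}
Ey=0\,,\qquad Fy\ne0\,.
\end{equation}
Let $\omega$ be the input coordinate along $y$, let $\nu$ be the other inputs, and let $s$ be the state coordinate along $Fy$. Then \eqref{eq:lure} reads $\dot z=f(z,s,\nu)$, $\dot s=\omega+h(z,s,\nu)$. The reduced system is the $z$-equation, with inputs $(s,\nu)$.

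\emph{Forwarding step.} Suppose that a matrix $Y$, with one or more columns, all in $\mathcal K$, satisfies
\begin{equation}\label{eq:Fstep}
FY=EYS\,,\qquad EY \text{ injective}\,,
\end{equation}
where $S$ has no eigenvalue in $(0,\infty)$. Choose $L$ with $LEY=I$, set $\xi=Lx$, and write $y=Y\xi+y'$. After this linear change of state and input, \eqref{eq:lure} has the form \eqref{eq:cascade}, where $(z,u)$ are coordinates of $y'$. The reduced system is the driver.

In both cases the reduced system is again of the form \eqref{eq:lure}, with the $G_i$ projected onto the remaining equations. For a scalar integrator, $S=0$, condition \eqref{eq:Fstep} is condition \eqref{eq:Bstep} with $E$ and $F$ interchanged. In this sense the two methods mirror each other, as they do for the vehicles in~\cite{source}.

\begin{theorem}\label{thm:structure}
Apply the two steps to \eqref{eq:lure}, in any order, until neither is possible. If no state remains, then \eqref{eq:lure} is smoothly stabilizable for every choice of the polynomials $\varphi_i$. Otherwise, for some choice of the $\varphi_i$, there is a half-space of states that are not null-controllable.
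\end{theorem}

\begin{proof}
\emph{No state remains.} Call $\Sigma'$ an \emph{extension} of a system $\Sigma$ if it is obtained by finitely many operations of two kinds. The first places an integrator in front of an input. The second is a change of state and a feedback transformation, both polynomial with polynomial inverses and fixing the origin. Extensions preserve controllability of the linearization, and a stabilizer of $\Sigma'$ yields one of $\Sigma$.

Let $\Sigma^+$ denote $\Sigma$ with an integrator in front of every input. If $\Sigma'$ extends $\Sigma$, then $\Sigma'^+$ extends $\Sigma^+$. This is clear for the first operation. A transformation of $(x,u)$ is a change of state for $\Sigma^+$, and its time derivative supplies the feedback transformation.

We claim, by induction on the number of steps, that \eqref{eq:lure} has a polynomial extension of the form \eqref{eq:ff} with no eigenvalue in $(0,\infty)$. Let $\Sigma$ be the reduced system after the first step, and let $\Sigma'$ be such an extension of it.

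For a forwarding step, apply the same operations to the driver and keep $\xi$ as a new first block. For a backstepping step, take $\omega+h$ as a new input and place integrators in front of $\nu$. The result is $\Sigma^+$. Its extension $\Sigma'^+$ has the form \eqref{eq:ff}, with a new last block whose matrix is zero. This proves the claim, and Theorem~\ref{thm:poly} applies.

\emph{Some state remains.} Solutions project onto solutions of the reduced systems. We may therefore assume that neither step applies to \eqref{eq:lure} itself, and omit the terms with $G_i=0$.

Since \eqref{eq:Bstep} has no solution, $F=\hat AE$ on $\mathcal K$ for some matrix $\hat A$. Take $C$ with $\ker C=E\mathcal K$. We are free to replace $\hat A$ by any $\hat A+LC$. An unobservable eigenvalue of $(C,\hat A)$ outside $(0,\infty)$ would give a solution of \eqref{eq:Fstep}. By pole placement, we can thus make all eigenvalues of $\hat A$ real and positive. As $F-\hat AE$ vanishes on $\mathcal K$, there are matrices $M_i$ such that
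\begin{equation}
\dot x=\hat Ax+\sum_i\big(M_iy_i+G_i\varphi_i(y_i)\big)\,,\quad y_i=H_iy\,.
\end{equation}

Choose vectors $b_i$ and a row $p\ne0$ with $pG_ib_i\ne0$ for all $i$, and let $p(t)=p\,\e^{-\hat At}$. Each $h_i(t)=p(t)G_ib_i$ is a nonzero exponential polynomial with real exponents. Replace $p$ by $p(t_0)$ for a large $t_0$, and adjust the signs of the $b_i$. Then, for all $t\ge0$,
\begin{equation*}
h_i(t)\ge c_1\e^{-\beta t}\,,\qquad |p(t)M_i|\le c_2\e^{-\alpha t}\,,
\end{equation*}
with positive constants. Take $\varphi_i(y_i)=b_i|y_i|^{2q}$. By \eqref{eq:young}, for large $q$ and every input,
\begin{align*}
\frac{\dd}{\dd t}\big(p(t)x\big)&=\sum_i\big(p(t)M_iy_i+h_i(t)|y_i|^{2q}\big)\\
&\ge-c_3\e^{-\alpha t/2}\,.
\end{align*}
If $px(0)>2c_3/\alpha$, then $p(t)x(t)$ stays above a positive constant while $p(t)\to0$. Hence $x(t)$ does not tend to zero.
\end{proof}

In particular, the outcome of the reduction does not depend on the order of the steps. The classical forwarding step would not suffice in Theorem~\ref{thm:structure}. The structure $\dot x_1=x_1-x_2+u$, $\dot x_2=x_1+x_2+\varphi(u)$ admits only one step, and its matrix $S$ has the eigenvalues $1\pm{\rm i}$.

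\begin{thebibliography}{99}

\bibitem{brammer} R.~F. Brammer, ``Controllability in linear autonomous systems with positive controllers,'' \emph{SIAM J. Control}, vol.~10, pp.~339--353, 1972.

\bibitem{bm} J.~H. Braslavsky and R.~H. Middleton, ``Global and semi-global stabilizability in certain cascade nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, pp.~876--881, 1996.

\bibitem{clss} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, pp.~1394--1407, 1997.

\bibitem{coron} J.-M. Coron, ``On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law,'' \emph{SIAM J. Control Optim.}, vol.~33, pp.~804--833, 1995.

\bibitem{cg} L.~Corwin and F.~P. Greenleaf, \emph{Representations of Nilpotent Lie Groups and Their Applications, Part 1}. Cambridge Univ. Press, 1990.

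\bibitem{grognard} F.~Grognard, R.~Sepulchre, and G.~Bastin, ``Global stabilization of feedforward systems with exponentially unstable Jacobian linearization,'' \emph{Syst. Control Lett.}, vol.~37, pp.~107--115, 1999.

\bibitem{hhl} J.~Hilgert, K.~H. Hofmann, and J.~D. Lawson, \emph{Lie Groups, Convex Cones, and Semigroups}. Oxford Univ. Press, 1989.

\bibitem{jsk} M.~Jankovi\'c, R.~Sepulchre, and P.~V. Kokotovi\'c, ``Constructive Lyapunov stabilization of nonlinear cascade systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, pp.~1723--1735, 1996.

\bibitem{jk} V.~Jurdjevic and I.~Kupka, ``Polynomial control systems,'' \emph{Math. Ann.}, vol.~272, pp.~361--368, 1985.

\bibitem{dubins} M.~Krsti\'c, K.~H. Kim, and V.~Todorovski, ``Half-global deadbeat parking for Dubins vehicle,'' arXiv:2509.25571, 2025.

\bibitem{source} M.~Krsti\'c, V.~Todorovski, K.~H. Kim, and A.~Astolfi, ``Integrator forwarding design for unicycles with constant and actuated velocity in polar coordinates,'' arXiv:2509.25579, 2025.

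\bibitem{kurzweil} J.~Kurzweil, ``On the inversion of Ljapunov's second theorem on stability of motion,'' \emph{Amer. Math. Soc. Transl., Ser.~2}, vol.~24, pp.~19--77, 1963.

\bibitem{mazenc} F.~Mazenc and L.~Praly, ``Adding integrations, saturated controls, and stabilization for feedforward systems,'' \emph{IEEE Trans. Autom. Control}, vol.~41, pp.~1559--1578, 1996.

\bibitem{sb} W.~E. Schmitendorf and B.~R. Barmish, ``Null controllability of linear systems with constrained controls,'' \emph{SIAM J. Control Optim.}, vol.~18, pp.~327--345, 1980.

\bibitem{sat} R.~Sepulchre, M.~Arcak, and A.~R. Teel, ``Trading the stability of finite zeros for global stabilization of nonlinear cascade systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, pp.~521--525, 2002.

\bibitem{book} R.~Sepulchre, M.~Jankovi\'c, and P.~V. Kokotovi\'c, \emph{Constructive Nonlinear Control}. Springer, 1997.

\bibitem{sjk} R.~Sepulchre, M.~Jankovi\'c, and P.~V. Kokotovi\'c, ``Integrator forwarding: A new recursive nonlinear robust design,'' \emph{Automatica}, vol.~33, pp.~979--984, 1997.

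\bibitem{shah} N.~A. Shah, ``Limit distributions of polynomial trajectories on homogeneous spaces,'' \emph{Duke Math. J.}, vol.~75, pp.~711--732, 1994.

\bibitem{ss} E.~D. Sontag and H.~J. Sussmann, ``Remarks on continuous feedback,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1980, pp.~916--921.

\bibitem{teel} A.~R. Teel, ``A nonlinear small gain theorem for the analysis of control systems with saturation,'' \emph{IEEE Trans. Autom. Control}, vol.~41, pp.~1256--1270, 1996.

\bibitem{yamabe} H.~Yamabe, ``On an arcwise connected subgroup of a Lie group,'' \emph{Osaka Math. J.}, vol.~2, pp.~13--14, 1950.

\end{thebibliography}

\end{document}
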